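\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{One Long Job Suffices: An Elementary Proof of the Asymptotic Limits of Impatience}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the robustness theorem of Kiggundu, Han and Schotten for an impatient request in two parallel M/M/1 queues. In their model, as the backlog grows, the reneging probability tends to one and the probability of a successful jockey tends to zero, whichever information feed guides the request. We prove this from a single observation: one job ahead that outlasts the patience is enough to force abandonment. The proof uses no law of large numbers, no moments and no analysis of the estimator. It covers random patience, gives a bound that is uniform over all feeds, and needs neither unequal service rates nor sublinear estimator error. We also show that the limits depend on the way the original model counts the sojourn of a jockey.
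\end{abstract}

\section{Introduction}
\label{sec:introduction}
A request that faces a long queue may give up (reneging) or move to another queue (jockeying). Both reactions are classical subjects of queueing theory \cite{Haight,Koenigsberg}, and the literature on the second is surveyed in \cite{Chronicles}. How the request reacts depends on what it knows, which has led to studies of the value of queue information \cite{HassinHaviv}. In edge computing, this question appears in task offloading with imperfect status information \cite{Han} and in the design of status broadcasts \cite{Disclosure}. Kiggundu, Han and Schotten \cite{KHS} compare a Markov estimate of the waiting time with a learned actor--critic feed. Their main result \cite[Theorem II.2]{KHS} is that, under a sublinear error condition, the choice of feed does not affect the outcome at large backlogs.

\subsection{Motivation}
The proof in \cite{KHS} starts from the strong law of large numbers for the remaining work. It transfers the resulting growth rate to the estimates, compares the estimates by Slutsky's theorem and a sign lemma, and returns to the strong law to conclude. The companion result \cite[Proposition II.1]{KHS} adds a Cram\'er bound to obtain exponential decay. The steps about estimates can be deleted, and what remains is the simplest earlier proof we know of. That proof still rests on the strong law. Yet the theorem asks only whether the work ahead exceeds a finite patience, and this can be settled without finding how fast the work grows.

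\subsection{Contribution of this Paper}
We replace the total work ahead by the longest job ahead, whose distribution is immediate from independence.
\begin{itemize}
\item \textbf{Elementary proof.} The whole theorem follows from one inclusion of events and one product of probabilities. No outside result is invoked.
\item \textbf{Uniform robustness.} The same step gives a bound for each backlog that is common to all feeds and is geometric for fixed patience. Two hypotheses of the original theorem drop out.
\item \textbf{Scope of the model.} In \cite{KHS}, a jockey is charged the full wait of its first queue. We keep this definition and show separately that the theorem fails if the request can escape that wait at entry.
\end{itemize}
The underlying inequality is not new. It is the bound $F^{*n}(t)\le F(t)^n$ for convolution powers of a distribution on $[0,\infty)$, a standard device for showing that renewal functions are finite (cf.\ \cite[Ch.~5]{KarlinTaylor}). The reduction of both limits to the wait in the first queue is taken from \cite{KHS}. Our contribution is to observe that these two ingredients suffice.

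Section~\ref{sec:model} gives the model and the statements, Section~\ref{sec:results} discusses their reach, and Section~\ref{sec:conclusion} concludes. The complete proof is in the Appendix and does not use Section~\ref{sec:results}.

\section{System Modeling}
\label{sec:model}
\subsection{Setup and Assumptions}
Two independent M/M/1 queues serve jobs in order of arrival at rates $\mu_1,\mu_2\in(0,\infty)$. A tagged request enters queue~1 behind $n$ jobs. If it switches, it has $m$ jobs ahead in queue~2. With $k$ jobs ahead in queue~$i$, its wait is
\begin{equation}
W_i(k)=X_{i,1}+\dots+X_{i,k},
\label{eqn:work}
\end{equation}
where the service times $X_{i,\ell}\ge0$ are independent and satisfy $\Pr\{X_{i,\ell}\le t\}=1-e^{-\mu_i t}$ for $t\ge0$.

The patience $T$ runs from entry and is not renewed by a switch (\emph{total-time patience}). It is a finite constant, or an almost surely finite random variable whose law does not depend on $n$. We do not require it to be independent of the service times.

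In \cite{KHS}, a request that stays waits $W_1(n)$. The total sojourn of a request that switches is defined, in the first equation of the Appendix there, as $W_1(n)+W_2(m)$. Both cases have the form
\begin{equation}
W_{\rm total}=W_1(n)+R_n,\qquad R_n\ge0.
\label{eqn:total}
\end{equation}
We allow $R_n$ to be any nonnegative random variable. In particular, it may include the request's own service or a migration delay, and $m$ may be random or vary with $n$.

As in \cite{KHS}, \emph{reneging} is the event $\{W_{\rm total}>T\}$. A \emph{successful jockey} is a switch followed by completion within the patience, so it can occur only when $W_{\rm total}\le T$.

\subsection{Models of Knowledge and Experience}
An information model supplies estimates $\widehat W_i(k)$, from which the request decides whether to switch. They may be analytic, like the Markov estimate $k/\mu_i$, or learned from experience. The theorem in \cite{KHS} assumes a fixed $m$, rates $\mu_1\ne\mu_2$, and the sublinear error condition
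\begin{equation}
\frac{|\widehat W_i(n)-W_i(n)|}{n}\xrightarrow{\mathbb P}0
\quad(n\to\infty),\quad i=1,2.
\label{eqn:sublinear}
\end{equation}
The statements below hold with or without these assumptions.

\begin{proposition}[Finite-backlog bound]
\label{prop:bound}
In the model \eqref{eqn:work}--\eqref{eqn:total}, for every information model, every $n\ge1$ and every $t\ge0$,
\begin{equation}
\Pr\{W_{\rm total}\le T\}\le\Pr\{T>t\}+\bigl(1-e^{-\mu_1t}\bigr)^n.
\label{eqn:bound}
\end{equation}
\end{proposition}
In words, a request is served in time only if its patience is long or all $n$ jobs ahead of it are short.

\textit{Proof 1: in the Appendix.}

\begin{theorem}[Robustness to information models, arbitrary rates]
\label{thm:main}
In the model \eqref{eqn:work}--\eqref{eqn:total} with total-time patience, as $n\to\infty$,
\begin{enumerate}
\item $\Pr\{\text{reneging}\}=\Pr\{W_{\rm total}>T\}\to1$;
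\item $\Pr\{\text{successful jockey}\}\to0$.
\end{enumerate}
Both limits are uniform over all information models and decision rules.
\end{theorem}
This contains Theorem II.2 of \cite{KHS}. Since $m$ may vary, it also contains Proposition II.1 of that paper.

\textit{Proof 2: in the Appendix.}

\section{Discussion of the Results}
\label{sec:results}
\subsection{Finite Backlogs}
For constant $T$, taking $t=T$ in \eqref{eqn:bound} shows that timely service, with or without a switch, has probability at most $(1-e^{-\mu_1T})^n$. The reneging probabilities under any two feeds therefore differ by at most this amount. Exponential decay thus needs no large-deviation estimate. The rate is not sharp: computing the Erlang density of $W_1(n)$ and bounding its exponential factor by one gives $(\mu_1T)^n/n!$, which is smaller for large $n$.

\subsection{Role of the Sojourn Definition}
Equation \eqref{eqn:total} is a modeling assumption. The proof in \cite{KHS} uses it in the form $W_{\rm total}\ge W_1(n)$, and so does ours. It does not follow from total-time patience alone, and the theorem is false without it.

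To see this, fix $m$ and a constant $T>0$. Suppose that, whenever $\widehat W_1(n)>\widehat W_2(m)$, the request moves to queue~2 at the instant of entry and is charged nothing for queue~1. It then completes at time $W_2(m+1)$, counting its own service. Take the Markov feed $\widehat W_i(k)=k/\mu_i$. It satisfies \eqref{eqn:sublinear} by Chebyshev's inequality, because $W_i(n)$ has mean $n/\mu_i$ and variance $n/\mu_i^2$. For every $n>m\mu_1/\mu_2$ the request switches, and it succeeds with probability
\begin{equation}
\Pr\{W_2(m+1)\le T\}\ge\bigl(1-e^{-\mu_2T/(m+1)}\bigr)^{m+1}.
\label{eqn:early}
\end{equation}
The inequality holds because it suffices that each of the $m+1$ services takes at most $T/(m+1)$. The right side is positive and does not depend on $n$, so both limits fail in this alternative model.

The same happens for any feed that satisfies \eqref{eqn:sublinear}, provided $\widehat W_2(m)$ is finite with a law not depending on $n$. Put $a=n/(4\mu_1)$. If $\widehat W_1(n)\le\widehat W_2(m)$, then at least one of
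\[
W_1(n)\le2a,\quad |\widehat W_1(n)-W_1(n)|\ge a,\quad \widehat W_2(m)\ge a
\]
holds. The first event has probability at most $4/n$ by Chebyshev's inequality, and the probabilities of the other two tend to zero by assumption. Hence
\begin{equation}
\Pr\{\widehat W_1(n)>\widehat W_2(m)\}\to1,
\label{eqn:compare}
\end{equation}
and the probability of a successful jockey tends to the left side of \eqref{eqn:early}. Note that \eqref{eqn:compare} holds for either order of the rates. An intermediate step in \cite{KHS} gives this limit as $0$ when $\mu_1>\mu_2$. That value is incorrect, but the conclusions of the theorem do not depend on it.

\section{Conclusion and Outlook}
\label{sec:conclusion}
In the model of \cite{KHS}, a long queue is very likely to contain a job that outlasts the patience, and no feed can remove that job from the sojourn. This alone proves the robustness theorem. The argument applies unchanged to i.i.d.\ service times with any distribution function $F$ of unbounded support, with $F(t)<1$ in place of $1-e^{-\mu_1t}$. When a request can leave the first queue early, jockeying may keep its value at arbitrarily large backlogs. A natural next step is to compare analytic and learned feeds in that setting, with many tenants reacting to the same information.

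\section*{Appendix}
\begin{proof}[Proof 1 (Proposition~\ref{prop:bound})]
Suppose that $W_{\rm total}\le T\le t$. By \eqref{eqn:work} and \eqref{eqn:total}, each of $X_{1,1},\dots,X_{1,n}$ is at most $W_{\rm total}$, and hence at most $t$. Thus
\[
\{W_{\rm total}\le T\}\subseteq\{T>t\}\cup\bigcap_{\ell=1}^{n}\{X_{1,\ell}\le t\}.
\]
By independence, the intersection has probability $(1-e^{-\mu_1t})^n$, which gives \eqref{eqn:bound}.
\end{proof}

\begin{proof}[Proof 2 (Theorem~\ref{thm:main})]
Let $\varepsilon>0$. Since $T$ is finite, we can fix $t\ge0$ with $\Pr\{T>t\}\le\varepsilon$. Since $1-e^{-\mu_1t}<1$, the last term of \eqref{eqn:bound} is at most $\varepsilon$ for all $n\ge n_0$, where $n_0$ depends only on $\varepsilon$, $\mu_1$ and $t$. For these $n$ and every information model and decision rule, $\Pr\{W_{\rm total}\le T\}\le2\varepsilon$. Reneging is the complement of this event, and a successful jockey is contained in it. Both limits follow.
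\end{proof}

\end{document}
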